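\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{fact}
\declaretheorem[sibling=theorem,style=definition]{definition}

\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\mucongest}{\ensuremath{\mu}-\congest}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\epsilon}

\title{Pipelining with Bounded Memory in Distributed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many of the fastest \congest algorithms pipeline a large number of executions, and every node keeps a record for each execution in progress. There is no room for these records in the \mucongest model of Ben Basat et al., where a node has $\mu$ words of memory and emits its outputs without storing them. We show that, for a broad class of algorithms, the records can be recomputed at a subpolynomial cost in rounds.

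First, for undirected graphs with positive, polynomially bounded integer weights and any constant $\eps>0$, we compute $(1+\eps)$-approximate all-pairs shortest paths, together with loop-free next hops, in $n^{1+o(1)}$ rounds. Each node uses $O(\log^3 n)$ words beyond its read-only edge weights. The round complexity is almost optimal even with unlimited memory, and previous near-linear algorithms keep a record for every source at every node.

Second, we give a general scheduling theorem. Take any algorithm that consists of $n^{o(1)}$ \congest rounds and part-wise aggregations, as in the Minor-Aggregation model. Take $k\le\poly(n)$ instances whose inputs the nodes can re-read or regenerate. With unrestricted local computation, all $k$ instances can be solved in $(k+\sqrt{nk}+D)\cdot n^{o(1)}$ rounds, where $D$ is the diameter. The memory is a constant times that of a \emph{single} execution, taken to be at least one value per incident edge, plus $n^{o(1)}$ words. This round bound is also almost optimal in the worst case, even with unlimited memory.

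Both algorithms are randomized and succeed with high probability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A programmable switch can run a distributed algorithm, but it has very little fast memory. To capture this, Ben Basat, Censor-Hillel, Chang, Han, Leitersdorf, and Schwartzman~\cite{BCCHLS25} added a memory bound to the \congest model. They proved that the bound can be expensive: listing triangles takes about $n^{1/3}$ rounds with unlimited memory and about $n^{1/2}$ rounds with linear memory. This raises the question of what bounded memory costs for the other central tasks of the field.

A common source of large memory is \emph{pipelining}. A global computation typically lasts many rounds but uses each edge only a few times, so many such computations can share the network. All-pairs shortest paths (APSP), the problem behind routing tables, is solved in $\widetilde O(n)$ rounds by overlapping $n$ single-source computations.

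Overlapping executions appear to require memory. Suppose that each execution involves every node for $T$ rounds, and that one execution finishes per round. Then $T$ executions are in progress at any moment, and a node should have to remember something about each of them. For weighted shortest paths, $T$ can be linear in $n$.

In this paper we show that this memory is unnecessary for approximate APSP, and for every algorithm with few aggregation steps and re-readable inputs. In our schedules, a node holds the state of one execution at a time and discards it almost immediately. When the state is needed again, the node rebuilds it from messages that are timed to arrive at that moment.

\paragraph{The \mucongest model.}
The network is a connected undirected graph $G=(V,E)$ with $n$ nodes, hop-diameter $D$, and maximum degree $\Delta$. A word has $\Theta(\log n)$ bits. Nodes know $n$ and have distinct one-word identifiers. In each synchronous round, a node may send $O(1)$ words over each incident edge. It may keep at most $\mu$ words, and an output stops occupying memory once it is emitted~\cite{BCCHLS25}. Local computation is unrestricted. Logarithms are binary, and ``w.h.p.'' means with probability $1-n^{-C}$ for any chosen constant $C$.

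As in~\cite{EG26}, we treat the local input as read-only and count the remaining memory. To charge for the incident edges and their weights, as~\cite{BCCHLS25} does, add $O(\deg(v))$ words at node $v$. If a node has less memory than its degree, it processes the messages of a round one at a time, each together with the weight of its edge. Their order is chosen by an adversary.

A \emph{batch} is a sequence of $k$ instances on the same network, numbered $0,\dots,k-1$. We require that, at any time, every node can determine its part of instance $i$ from $i$ and its local input. For example, instance $i$ may ask for shortest paths from the node numbered $i$, in which case the batch takes no additional storage.

\paragraph{Related work.}
Ghaffari's scheduling theorem~\cite{Gha15} runs many distributed algorithms together in time close to their congestion plus their dilation. It keeps the states of all of them. For a single execution, Elkin and Goldenfeld~\cite{EG26} recently solved MST and part-wise aggregation in $\widetilde O(\sqrt n+D)$ rounds with polylogarithmic memory. Running $k$ such executions one after another takes $\widetilde O(k\sqrt n+kD)$ rounds. Low-memory constructions of compact routing schemes~\cite{EN18} trade stretch for table size, and do not reach stretch $1+\eps$.

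Several of our ingredients have precedents elsewhere. Interleaving independent computations on one pipelined circuit is classical~\cite{LS91}. Recomputation has been used to save space~\cite{Gri92,AB16} and to hide latency~\cite{ALMZ96}. Our shortest-path overlay uses the clusters of Thorup and Zwick~\cite{TZ05}, which are known to form a hopset~\cite{Ber09,HP19}. Our general overlay serves a similar purpose to the low-step flow emulators of Haeupler et al.~\cite{HHLRS24}, but we obtain it by sampling, without computing flows. Sampling a few paths is also the basis of semi-oblivious routing~\cite{ZHR23}.

\subsection{Our Contributions}

\subsubsection{All-pairs shortest paths}

\paragraph{Background.}
In unweighted graphs, APSP can be solved by $n$ staggered BFS waves~\cite{HW12}. A wave passes a node in $O(1)$ rounds, so little has to be remembered. In weighted graphs, a better path may arrive long after a worse one. The $\widetilde O(n)$-round algorithms for this case, both approximate~\cite{Nan14,LP15} and exact~\cite{BN19}, keep a record for each source at each node. Handling the sources one at a time, at the optimal single-source speed, takes about $n^{3/2}+nD$ rounds. To our knowledge, no $(1+\eps)$-approximation was known with $n^{1+o(1)}$ rounds and $n^{1-\Omega(1)}$ memory.

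\paragraph{Our results.}
We show that polylogarithmic memory suffices, whatever the degrees.

\begin{restatable}{theorem}{thmAPSP}
\label{thm:apsp}
Let $G$ be undirected with positive integer weights bounded by $n^{O(1)}$. Let $0<\eps\le1$ and $2\le g\le 2^{\log^{2/3}n}$. There is a randomized algorithm that uses $O(g\log^2 n)$ words per node, runs for
\[
n^{1+O\left(\sqrt{\log(2/\eps)/\log g}\right)}
\]
rounds, and w.h.p.\ achieves the following. For every destination $s$, every node $v\ne s$ emits one estimate $\delta_s(v)$ and one next hop, where
\[
\dist(v,s)\le\delta_s(v)\le(1+\eps)\dist(v,s).
\]
Following the next hops from $v$ leads to $s$ along a path of weight at most $\delta_s(v)$. This holds even if the adversary that orders the messages knows all random bits.
\end{restatable}

For constant $\eps$ and $g=\lceil\log n\rceil$, this is $n^{1+o(1)}$ rounds with $O(\log^3 n)$ words. Any polynomial approximation of APSP needs $\Omega(n/\log n)$ rounds, even with unlimited memory~\cite{Nan14}. Thus, unlike triangle listing, approximate APSP has no polynomial tradeoff between rounds and memory once $\mu=\Omega(\log^3 n)$. The theorem also covers the regime $\mu<\Delta$ with an adaptive adversary, which~\cite{BCCHLS25} proposed for future study.

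\paragraph{Applications.}
A node can keep the maximum and the sum of its estimates as it emits them. This gives $(1+\eps)$-approximations of all weighted eccentricities and closeness centralities. Another $O(n)$ rounds of flooding give the weighted diameter and radius to the same accuracy.

\subsubsection{Batches of aggregation algorithms}

\paragraph{Background.}
Many global algorithms are built from part-wise aggregation~\cite{GH16}. In an \emph{aggregation}, a set $F\subseteq E$ is given, and every node knows its incident edges in $F$. Every node holds a value of $B$ words. It must learn the sum of the values in its connected component of $(V,F)$, under a given commutative and associative operation. An \emph{aggregation algorithm} is a sequence of steps, each of which is a \congest round or an aggregation. The sets $F$ may depend on the input and on earlier steps.

This includes the Minor-Aggregation model~\cite{ZGYHS22} with commutative and associative operators. If each edge is simulated by one of its endpoints, a round of that model takes $O(1)$ aggregations and $O(B)$ \congest rounds.

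\paragraph{Our results.}
We show that every aggregation algorithm with few steps can be pipelined in almost no additional memory.

\begin{restatable}{theorem}{thmBatch}
\label{thm:batch}
Let $\mathcal A$ be an aggregation algorithm with $\tau\le n$ steps and values of $B\le\tau$ words. Suppose that node $v$ stores at most $m_v\ge B\deg(v)$ words in $\mathcal A$, including all of its random bits. Then any batch of $k\le n^{O(1)}$ instances of $\mathcal A$ can be executed, w.h.p., in
\[
(k+\sqrt{nk}+D)\cdot 2^{O(\sqrt{\log n\log\Gamma})}
\]
rounds with $O(m_v)+\Gamma$ words at node $v$, where $\Gamma=\tau^{O(1)}\cdot2^{O(\log^{2/3}n\,(\log\log n)^{1/3})}$. All instances use the same random bits of $\mathcal A$.
\end{restatable}

For $\tau=n^{o(1)}$, this is $(k+\sqrt{nk}+D)\cdot n^{o(1)}$ rounds with $O(m_v)+n^{o(1)}$ words. In particular, once $k\ge n$, each instance costs $n^{o(1)}$ amortized rounds on every network. Each of the terms $k$, $\sqrt{nk}$ and $D$ is necessary in the worst case, up to logarithmic factors, even with unlimited memory (Section~\ref{subsec:applications}).

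\paragraph{Applications.}
Theorem~\ref{thm:batch} treats $\mathcal A$ as a black box and allows the instances to have unrelated weights.

\begin{restatable}{corollary}{corApps}
\label{cor:apps}
Let $k\le n^{O(1)}$ and $n^{-o(1)}\le\eps\le1$, and let all weights be undirected positive integers bounded by $n^{O(1)}$. The following hold w.h.p.
\begin{enumerate}
\item A batch of $k$ minimum spanning tree instances can be solved in $(k+\sqrt{nk}+D)\cdot n^{o(1)}$ rounds with $O(\deg(v))+n^{o(1)}$ words at node $v$.
\item A batch of $k$ instances of $(1+\eps)$-approximate single-source shortest paths, each with its own source and weights, can be solved in the same number of rounds with $\deg(v)\cdot n^{o(1)}$ words.
\item The minimum weight of a cycle can be $(1+\eps)$-approximated in $n^{1+o(1)}$ rounds with $\deg(v)\cdot n^{o(1)}$ words.
\end{enumerate}
\end{restatable}

\subsection{Technical Overview}

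\paragraph{Recomputing instead of waiting.}
We add virtual edges to the network. Each one is realized by a path, which we call a \emph{highway}. Suppose that an instance can be solved in $d=n^{o(1)}$ rounds if crossing a highway counts as one round. A long highway can hold many messages in transit, since it has many nodes. The difficulty is at its ends. A node with one short and one long highway must keep what arrives on the first until the matching message arrives on the second.

We avoid this by computing the message of the short highway at the time when it is needed. Doing so requires earlier states at earlier times, and these require still earlier states. The recursion appears to have size exponential in $d$. However, we round all delays to $q$ distinct values. The time at which a state is needed then depends only on \emph{how many} delays of each value separate it from the output, and not on their order. So each instance is needed at no more than $(d+1)^q$ moments. These moments form a generalized arithmetic progression. We choose the delays so that its translates tile the time axis, and we give one translate to each instance. Rounding the delays costs a factor of about $n^{1/q}$, and balancing the two costs gives an overhead of $2^{O(\sqrt{\log n\log d})}$.

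\paragraph{Highways for shortest paths (Theorem~\ref{thm:apsp}).}
It remains to find highways that overlap little and make $d$ small. For APSP, we place them along the heavy paths of the Thorup--Zwick cluster trees. With polylogarithmic overlap, $n^{O(1/\log\log n)}$ rounds of Bellman--Ford give a $(1+\eps)$-approximation for constant $\eps$.

\paragraph{Highways for arbitrary aggregations (Theorem~\ref{thm:batch}).}
Here every instance communicates along its own paths, and there is no room to store them all. We store a small random sample of their subpaths and compute an expander decomposition of the resulting virtual graph. A union bound over all partitions shows that most of the \emph{unsampled} subpaths also have both ends in one expander. Such a subpath can be crossed by expander routing, over highways taken from other instances. We repeat this on the uncovered parts, starting from the most heavily used nodes, until every path is covered. The construction needs information about all $k$ instances. We obtain it by pipelining the part of the algorithm whose highways already exist.

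\subsection{The roadmap of the paper}

Section~\ref{sec:pipelining} proves the pipelining theorem on which both results rest. Section~\ref{sec:apsp} proves Theorem~\ref{thm:apsp}. Section~\ref{sec:aggregation} proves Theorem~\ref{thm:batch} and Corollary~\ref{cor:apps}. Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:expanders} states the expander algorithms that we use, and Appendix~\ref{app:reductions} contains two standard reductions.

\section{Pipelining in \texorpdfstring{\mucongest}{mu-CONGEST}}
\label{sec:pipelining}

\begin{definition}
An \emph{overlay} is a multiset of simple paths of $G$, called \emph{highways}. Each highway has a distinct name of $O(1)$ words. Every node on it stores this name, its neighbors on the highway, its position, and the number of edges of the highway. The overlay has \emph{congestion} at most $c$ if every node lies on at most $c$ highways. A \emph{link} is an edge of $G$ or a highway.

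An \emph{overlay algorithm} is a deterministic \congest algorithm on the multigraph that joins the two ends of every link. It may consult fixed tables stored at the nodes. The output of a node is a function of its final state.
\end{definition}

\begin{theorem}
\label{thm:pipeline}
Suppose that an overlay of congestion at most $c$ is given, where $c\ge1$. Let $\mathcal B$ be a $d$-round overlay algorithm that uses $m_v$ words at node $v$. For $1\le k,d\le n^{O(1)}$, a batch of $k$ instances of $\mathcal B$ can be executed deterministically in
\[
(k+\sqrt{nk}+D)\cdot c\cdot2^{O(\sqrt{\log n\log 2d})}
\]
rounds with $O(m_v+c+\deg(v))$ words at node $v$. Every output is emitted exactly once. If $k\ge n$, the term $\deg(v)$ is not needed.
\end{theorem}

\subsection{Warm-Up: Links with Prescribed Delays}

We first consider an idealized network that operates in \emph{ticks} $t=0,1,2,\dots$. At tick $t$, node $v$ holds a single state $\sigma_v(t)$, which determines one message on each of its links. A link has \emph{delay} $\lambda$ if the message determined at tick $t$ is delivered while the receiver computes its state for tick $t+\lambda$. Node $v$ computes $\sigma_v(t)$ from $t$, its local input and tables, $\sigma_v(t-1)$, and the messages delivered at that moment.

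\begin{lemma}
\label{lem:schedule}
Let $p,q\ge1$ be integers and let $b=(d+1)p$. If every link has a delay in $\{1,b,\dots,b^{q-1}\}$, then $k$ instances of $\mathcal B$ can be executed within $(d+1)^q(k+p^q)$ ticks, and every output is emitted exactly once.
\end{lemma}

\begin{proof}
Every integer $t\ge0$ has a unique representation
\[
t=a_qb^q+\sum_{j=0}^{q-1}\bigl((d+1)a_j+z_j\bigr)b^j ,
\]
where $a_q\ge0$, and $0\le a_j<p$ and $0\le z_j\le d$ for $j<q$. Define the \emph{instance} and the \emph{round} of tick $t$ by
\[
i(t)=\sum_{j=0}^{q}a_jp^j,
\qquad
r(t)=d-\sum_{j=0}^{q-1}(d-z_j).
\]
If $r(t)<0$ or $i(t)\ge k$, all nodes are idle at tick $t$. For every other tick, we maintain the invariant that $\sigma_v(t)$ is the state of $v$ after $r(t)$ rounds of instance $i(t)$.

If $r(t)=0$, node $v$ ignores its previous state and all messages. It creates the initial state of instance $i(t)$, which is possible by the definition of a batch.

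Suppose that $r(t)\ge1$. Then $d-z_j\le d-1$, and hence $z_j\ge1$, for every $j<q$. Subtracting $b^j$ from $t$ therefore decreases $z_j$ by one and changes nothing else in the representation. Consequently,
\[
i(t-b^j)=i(t)\quad\text{and}\quad r(t-b^j)=r(t)-1\qquad\text{for all }0\le j<q.
\]
By induction, the message delivered on a link of delay $b^j$ was determined by the sender's state after $r(t)-1$ rounds of instance $i(t)$. The case $j=0$ shows that $\sigma_v(t-1)$ is the state of $v$ after the same number of rounds of the same instance. So $v$ restores the invariant by performing one transition of $\mathcal B$.

For each $i<k$, exactly one tick has $i(t)=i$ and $r(t)=d$, namely the one with all $z_j=d$. The outputs of instance $i$ are emitted at this tick. It is smaller than $(k/p^q+1)b^q=(d+1)^q(k+p^q)$.
\end{proof}

\subsection{Implementing the Delays}

\begin{proof}[Proof of Theorem~\ref{thm:pipeline}]
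If $k<n$, the nodes first build a BFS tree in $O(D)$ rounds, and from then on use twice its depth in place of $D$. If $k\ge n$, they use $n$ in place of $D$. Set
\[
w=\lceil\sqrt{n/k}\,\rceil,\qquad
K=k+\lceil D/w\rceil,\qquad
q=1+\Bigl\lceil\sqrt{\log n/\log 2d}\,\Bigr\rceil,\qquad
p=\lceil K^{1/(q-1)}\rceil,
\]
and $b=(d+1)p$. Then $b^{q-1}\ge K$, $w^2K\ge n$, and $wK=O(k+\sqrt{nk}+D)$.

We implement each tick in $O(cbw)$ rounds. The messages on highways move first, and those that are due are buffered at their destinations in $O(c)$ words. The last round of the tick is used for the edges of $G$. Their messages are sent and processed exactly as in $\mathcal B$, so these edges have delay $1$. Call a highway \emph{short} if it has at most $bwK$ edges, and \emph{long} otherwise.

\paragraph{Short highways.}
For a short highway with $\ell$ edges, let $j\le q-1$ be the largest index with $b^j\le\ell$. We have $\ell/b^j\le bw$. For $j<q-1$ this holds by maximality, and for $j=q-1$ it holds because $b^{q-1}\ge K$. Divide the highway as evenly as possible into $b^j$ segments, each with between $1$ and $bw$ edges. Every node can locate the segment boundaries from its position and $\ell$. In each tick, every message advances by one segment, so the delay is $b^j$.

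A segment carries one message in each direction per tick, so a node holds $O(c)$ messages at any time. To advance them by one edge, it broadcasts them one after another, each tagged with its highway and its addressee. Neighbors discard the messages that are not addressed to them. This takes $O(c)$ rounds and is repeated $bw$ times per tick.

\paragraph{Long highways.}
If $k\ge n$, there are no long highways. Otherwise there are at most $cn/(wK)\le cw$ of them. Let $M=2cw$. Give the two directions of the long highways distinct numbers in $\{0,\dots,M-1\}$, using prefix sums on the BFS tree. This takes $O(D)$ rounds and $O(\deg(v))$ additional words. All long highways get the delay $\lambda$, defined as the least power of $b$ that is at least $K$. Thus $\lambda\le b^{q-1}$ and $\lambda\le bK$.

Their messages travel through the BFS tree in fixed time slots, as in~\cite{EG26}. Each tick contains $M$ \emph{tree rounds}, which we number consecutively across ticks. Suppose that the sender of direction $a$ has depth $h$. It releases its message in the tree round of the current tick that is congruent to $a-h$ modulo $M$. The message climbs to the root and is then flooded down, moving one level per tree round. On the way up, it leaves depth $y$ in a tree round congruent to $a-y$. Hence two messages never compete for the same level. The message reaches its destination within $1+\lceil2D/M\rceil\le K\le\lambda$ ticks.

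The message therefore arrives $x\ge0$ ticks early, and $x$ is the same for all messages of direction $a$. A time stamp reveals $x$. To use up this time, the message walks $\lfloor x/2\rfloor$ edges backward along its own highway and returns, moving one edge per tick and pausing once if $x$ is odd. The highway is long enough because $x\le bK$. Each node holds $O(1)$ such messages per highway, and moving them takes $O(c)$ rounds per tick.

\paragraph{Analysis.}
Since $p^{q-1}\le2^{q-1}K$, Lemma~\ref{lem:schedule} uses $O((2d+2)^q\,pK)$ ticks. The total number of rounds is therefore $O(c\cdot wK\cdot(2d+2)^q\,pb)$. As $K,d\le n^{O(1)}$, each of $(2d+2)^q$, $p$ and $b$ is at most $2^{O(\sqrt{\log n\log2d})}$.
\end{proof}

\section{All-Pairs Shortest Paths in \texorpdfstring{\mucongest}{mu-CONGEST}}
\label{sec:apsp}

We write $\omega(e)$ for the weight of an edge. The weight of a highway is the total weight of its edges.

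\subsection{A Hopset with Low Congestion}

We recall the clusters of Thorup and Zwick~\cite{TZ05}. Let $\kappa=\lceil\log_g n\rceil$, $A_0=V$ and $A_\kappa=\emptyset$. For $0<i<\kappa$, obtain $A_i$ by keeping each node of $A_{i-1}$ independently with probability $1/g$. For $x\in A_i\setminus A_{i+1}$, define
\[
C(x)=\{v:\dist(x,v)<\dist(v,A_{i+1})\},
\]
where $\dist(v,\emptyset)=\infty$. By the triangle inequality, if $v\in C(x)$ then every shortest path from $x$ to $v$ lies in $C(x)$. So $C(x)$ is spanned by a shortest-path tree $T_x$ rooted at $x$.

W.h.p., every node $v$ lies in $O(g\log n)$ clusters. To see this, fix $i<\kappa-1$, condition on $A_0,\dots,A_i$, and sort $A_i$ by distance from $v$. Every $x\in A_i\setminus A_{i+1}$ with $v\in C(x)$ precedes the first node that is kept in $A_{i+1}$. Summed over these $i$, the number of such $x$ is dominated by a sum of at most $\log n$ independent geometric variables of mean $g$. The last set $A_{\kappa-1}$ has expected size at most $g$. A Chernoff bound applies to both contributions.

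\paragraph{The overlay.}
In each $T_x$, join every internal node to a child with the largest subtree. This partitions $T_x$ into \emph{heavy paths}, and any path from the root meets $O(\log n)$ of them~\cite{ST83}. Let $u_0,\dots,u_\ell$ be a heavy path. For all $j\ge1$ and $a\ge0$ with $(a+1)2^j\le\ell$, the subpath from $u_{a2^j}$ to $u_{(a+1)2^j}$ is a highway of \emph{level} $j$. The edges of $G$ have level $0$. The overlay has three properties:
\begin{enumerate}
\item Its congestion is $c=O(g\log^2n)$.
\item Every path from the root of a tree $T_x$ is a concatenation of $O(\log^2n)$ links.
\item Every highway of level $j+1$ is a concatenation of two links of level $j$.
\end{enumerate}

\begin{lemma}
\label{lem:build}
W.h.p., this overlay and the weights of its highways can be computed in $O(nc)$ rounds with $O(c)$ words per node, for every order of message arrivals.
\end{lemma}

\begin{proof}
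For each $i$, compute $\dist(v,A_i)$ by $n$ rounds of Bellman--Ford. Then grow all clusters together, as in~\cite{DDP12}. Every node keeps a table of entries $(x,i,\text{estimate},\text{parent})$, where $x\in A_i\setminus A_{i+1}$. Initially the table contains only the node itself, with estimate $0$. In a \emph{phase}, every node broadcasts a copy of its table, one entry per round. When $v$ hears the estimate $\delta$ for $x$ over an edge $e$, it accepts $\delta+\omega(e)$ if this is smaller than both $\dist(v,A_{i+1})$ and its current estimate for $x$. The sender then becomes its parent.

Estimates are weights of walks, so $v$ has an entry for $x$ only if $v\in C(x)$. Hence all tables have $O(g\log n)$ entries throughout. Shortest paths from $x$ to $C(x)$ stay inside $C(x)$, so after $n$ phases the estimates are exact and the parents form $T_x$.

The subtree size of a node is one plus a sum over its children, and its heavy child is a maximum over its children, with ties broken by identifier. Its position on its heavy path and the first node of that path follow from the values at its parent. The length of the path follows from the value at its heavy child. Each of these quantities is correct after $n$ further phases, and each can be updated one message at a time. Together they determine the highways through the node and give them distinct names. Finally, the two ends of every highway send each other their distances from the root, in $O(nc)$ rounds. The difference is the weight of the highway.
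\end{proof}

The next lemma is a form of the known hopset property of these clusters~\cite{Ber09,HP19}. We include a short proof.

\begin{lemma}
\label{lem:hops}
Any two nodes $u,v$ are joined by a walk of weight at most $(1+\eps)\dist(u,v)$ that consists of at most $\beta=\min\{n,\,O(\log^2n)\cdot(14/\eps)^{\log_gn}\}$ links.
\end{lemma}

\begin{proof}
The bound $n$ is trivial. Call a \emph{jump} either an edge of $G$ or a path of some $T_x$ with one end at $x$. Let $h=\lceil6/\eps\rceil$. We prove the following for $0\le i<\kappa$, by induction on $i$. If $\ell=\dist(u,v)>0$ and $\dist(u,A_{i+1})>3\ell$, then some walk from $u$ to $v$ of weight at most $(1+\eps)\ell$ consists of at most $2(2h)^i$ jumps.

Let $P$ be a shortest path from $u$ to $v$. Suppose first that some $x\in A_i$ is within distance $\eps\ell/2$ of a node of $P$. This is always the case for $i=0$. Then $u$ and $v$ are both within distance $3\ell/2$ of $x$, and both are at distance more than $2\ell$ from $A_{i+1}$. Hence $x\notin A_{i+1}$ and $u,v\in C(x)$. The two jumps through $x$ have total weight at most $(1+\eps)\ell$.

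Otherwise, cut $P$ greedily into maximal subpaths of weight at most $\eps\ell/6$, separated by single edges. A subpath together with the edge after it weighs more than $\eps\ell/6$, so there are at most $h$ subpaths. The ends $y,y'$ of a subpath satisfy $\dist(y,A_i)>\eps\ell/2\ge3\dist(y,y')$. Thus the induction hypothesis applies to every subpath with $y\ne y'$. The resulting walk has weight at most $(1+\eps)\ell$ and has at most $h\cdot2(2h)^{i-1}+h\le2(2h)^i$ jumps.

For $i=\kappa-1$, the hypothesis holds for all pairs. The lemma follows from $2h\le14/\eps$, $\kappa-1\le\log_gn$, and the second property of the overlay.
\end{proof}

\subsection{Computing the Estimates and the Next Hops}

\thmAPSP*

\begin{proof}
Elect the node with the smallest identifier by flooding. Number the nodes $0,\dots,n-1$ by a depth-first traversal from it, in which the token moves to the smallest unvisited neighbor or else returns to the parent. This takes $O(n)$ rounds and $O(1)$ words. Then build the overlay by Lemma~\ref{lem:build}. In instance $i$, the destination $s$ is the node numbered $i$.

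\paragraph{One instance.}
Node $v$ keeps an estimate $\delta(v)$, which is initially $0$ at $s$ and $\infty$ elsewhere. Finite estimates carry the identifier of $s$. To \emph{relax} a set of links, every node $v$ replaces $\delta(v)$ by the minimum of $\delta(v)$ and the values $\delta(u)+\omega(e)$ over its links $e=uv$ in the set. Let $L=\lceil\log n\rceil$, which bounds the level of every link. The overlay algorithm has three parts:
\begin{enumerate}
\item Relax all links, for $\beta$ rounds.
\item For $j=L-1,\dots,0$, relax the links of level at most $j$, for one round.
\item Choose as next hop a neighbor $u$ in $G$ that minimizes $\delta(u)+\omega(uv)$.
\end{enumerate}
Every finite estimate is the weight of a walk to $s$. Together with Lemma~\ref{lem:hops}, this gives the required bounds on $\delta(v)$ from the end of the first part onward.

Say that $v\ne s$ is \emph{$j$-supported} if some link $e=uv$ of level at most $j$ satisfies $\delta(u)+\omega(e)\le\delta(v)$. Estimates never increase. So after the first part, every $v\ne s$ is $L$-supported by the link that last lowered its estimate.

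Suppose that $v$ is $(j+1)$-supported before the round for $j$. We claim that it is $j$-supported afterward. This is clear if $\delta(v)$ decreases in this round, or if the supporting link already has level at most $j$. Otherwise $v$ is supported by a highway of level $j+1$ from some node $u$. Let $z$ be its midpoint. The round relaxes the half from $u$ to $z$, after which the half from $z$ to $v$ supports $v$.

At the end, every $v\ne s$ is $0$-supported. Along each next hop, the estimate therefore drops by at least the weight of the edge. Weights are positive, so the next hops lead to $s$, along a path of weight at most $\delta(v)$.

\paragraph{All instances.}
Apart from the overlay tables, this algorithm uses $O(1)$ words. It only takes minima over incoming messages, so it can process them in any order. It has $d=\beta+L+1$ rounds. Since $\log g\le\log^{2/3}n$, we have $\log2d=O(\log n\cdot\log(2/\eps)/\log g)$ and $\log c=O(\log n/\sqrt{\log g})$. Theorem~\ref{thm:pipeline} with $k=n$ now gives the claimed rounds and memory.

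The only random event that we used is the bound on the number of clusters containing each node. It depends only on the sets $A_i$, so the order of the messages cannot affect it.
\end{proof}

\section{Simulation of Aggregation Algorithms}
\label{sec:aggregation}

Throughout this section, the random bits of $\mathcal A$ are drawn once and stored. We may therefore regard $\mathcal A$ as deterministic.

\subsection{From Aggregations to Exchanges}

A \emph{path aggregation} is an aggregation in which every component of $(V,F)$ is a path. The two lemmas of this subsection use standard techniques and are proved in Appendix~\ref{app:reductions}.

\begin{restatable}{lemma}{lemPaths}
\label{lem:paths}
The algorithm $\mathcal A$ can be simulated deterministically by $O(\tau\log^2n)$ path aggregations on values of $O(B)$ words and $O(\tau B\log^2n)$ \congest rounds, with $O(m_v)$ words at node $v$.
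\end{restatable}

We organize the paths as skip lists~\cite{Pug90}. Every edge of $G$ gets an independent random \emph{height}, with $\Pr[\text{height}\ge j]=2^{-j}$, which its endpoints store. The \emph{level-$j$ blocks} of a path aggregation are the subpaths that remain when the edges of height at least $j$ are deleted from $F$. The level-$0$ blocks are single nodes.

The paths of all instances are determined before the heights are drawn. Along any of them, consider $C\log n$ consecutive edges among those of height at least $j-1$. The probability that all of them have height exactly $j-1$ is $n^{-C}$. By a union bound, w.h.p.\ every level-$j$ block of every aggregation of every instance consists of $O(\log n)$ blocks of level $j-1$. Also, w.h.p.\ all heights are below some $h^*=O(\log n)$, so the level-$h^*$ blocks are the entire paths. We assume both events from now on.

We use two operations on the level-$j$ blocks of one aggregation of one instance.
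\begin{itemize}
\item In an \emph{exchange}, the two ends of every block send each other $O(B)$ words.
\item In a \emph{scan}, every node holds a value of $O(B)$ words, and an associative operation is given. For each of its two sides, every node learns the product of the values on that side of its block, taken from nearest to farthest.
\end{itemize}
A scan at level $h^*$ performs the path aggregation. Exchanges at level $0$ are trivial.

\begin{restatable}{lemma}{lemScan}
\label{lem:scan}
A scan at level $j$ can be performed by $O(\log^2n)$ exchanges at levels below $j$ and $O(B\log^2n)$ \congest rounds, with $O(B\log n)$ additional words per node.
\end{restatable}

\subsection{Covering Paths by Expanders}
\label{subsec:cover}

We now construct one small set of highways that serves the blocks of all $k$ instances. This subsection describes the construction centrally, and the next one implements it. Let $\rho=2^{\lceil\log^{2/3}n\rceil}$. We assume that $n$ is sufficiently large.

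\begin{lemma}
\label{lem:cover}
Let $\mathcal P$ be a multiset of simple paths in which every node lies on at most $k\le n^{O(1)}$ paths. W.h.p., the procedure below produces an overlay of congestion $\rho^{O(1)}$, divided into $O(\log^2n)$ layers, with the following properties.
\begin{enumerate}
\item Each layer has a family of node-disjoint \emph{clusters}. A cluster is either a single node or a graph of conductance $\rho^{-O(1)}$ whose edges are highways of that layer.
\item The nodes of every path in $\mathcal P$ are partitioned into $\rho^{O(1)}$ subpaths, called \emph{pieces}. The two ends of each piece lie in a common cluster.
\end{enumerate}
\end{lemma}

\paragraph{The procedure.}
We maintain a multiset of \emph{open} paths, which is initially $\mathcal P$. The \emph{load} of a node is the number of open paths that contain it. There is one \emph{epoch} for each of the values $\Lambda=k,k/\rho,k/\rho^2,\dots$ that is at least $1$. An epoch consists of $\lfloor\log_\rho n\rfloor+1$ iterations. The total number of iterations is thus $J=O(\log_\rho^2n)=O(\log\rho)$.

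At the start of an iteration, let $U$ be the set of \emph{heavy} nodes, whose load exceeds $\Lambda/\rho$. An open path with $u\ge1$ heavy nodes has \emph{class} $\lfloor\log u\rfloor$. For each class $a$, we create one layer as follows.
\begin{enumerate}
\item Put each node of $U$ into $X_a$ independently with probability $\min\{1,\rho^4/2^a\}$. The \emph{core} of an open path of class $a$ is its subpath from its first node in $X_a$ to its last node in $X_a$.
\item Make each core with two distinct ends a highway, independently with probability $\pi=\min\{1,\rho^8/\Lambda\}$. Let $S_a$ be the simple graph on $X_a$ that joins the two ends of each of these highways.
\item Apply the expander decomposition of Fact~\ref{fact:decomposition} to $S_a$, with $\eta=\rho^{-25}$. The remaining connected components, including isolated nodes, are the clusters of the layer.
\item Every core whose ends lie in the same cluster becomes a piece, \emph{whether or not it was sampled}. Delete its nodes from its open path, which leaves at most two open paths.
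\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Suppose that all loads are at most $\Lambda$ at the start of an iteration. We show that w.h.p.\ at most $|U|/\rho$ nodes are heavy at its end. An \emph{incidence} is a pair consisting of a node of $U$ and an open path that contains it. Initially there are at most $\Lambda|U|$ incidences. We count those that survive.

\paragraph{Incidences outside the cores.}
If $2^a\le\rho^4$, then $X_a=U$, and a core of class $a$ contains all heavy nodes of its path. Otherwise, w.h.p.\ every open path of class $a$ has a node of $X_a$ among its first $O(2^a\log n/\rho^4)$ heavy nodes, and also among its last $O(2^a\log n/\rho^4)$. Hence all cores exist, and $O(\Lambda|U|\log n/\rho^4)$ incidences lie outside them.

\paragraph{Incidences in cores that do not become pieces.}
Every node lies on at most $\Lambda$ cores. So w.h.p.\ it lies on at most $2\rho^8$ new highways.

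Fix a nonempty class $a$. Then $2^a\le|U|$, so w.h.p.\ $|X_a|\le2\rho^4|U|/2^a$. The graph $S_a$ has at most $\rho^8|X_a|$ edges, and each edge represents at most $2\rho^8$ sampled cores. Say that a partition of $X_a$ \emph{separates} a core if the ends of the core lie in different parts. The partition into clusters separates at most
\begin{equation}
\label{eq:sampled}
\eta\cdot\rho^8|X_a|\cdot2\rho^8\le|X_a|/\rho^8
\end{equation}
sampled cores.

We claim that w.h.p.\ it separates $O(|X_a|\Lambda\log n/\rho^8)$ cores in total. If $\pi=1$, this follows from~\eqref{eq:sampled} and $\Lambda\ge1$. Otherwise $1/\pi=\Lambda/\rho^8$. The cores are fixed before they are sampled. Consider any partition of $X_a$ that separates at least $C|X_a|\log n/\pi$ cores, where $C$ is a large constant. By a Chernoff bound, it separates at most $|X_a|$ sampled cores with probability at most $n^{-C|X_a|/8}$. There are at most $n^{|X_a|}$ partitions of $X_a$. So w.h.p.\ every such partition separates more than $|X_a|$ sampled cores. By~\eqref{eq:sampled}, the partition into clusters is not one of them, which proves the claim.

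A core of class $a$ has fewer than $2^{a+1}$ heavy nodes. Using the bound on $|X_a|$, the separated cores of this class account for $O(\Lambda|U|\log n/\rho^4)$ incidences.

\paragraph{Conclusion.}
Summing over the classes, $O(\Lambda|U|\log^2n/\rho^4)\le\Lambda|U|/\rho^2$ incidences survive. Loads never increase, so every node that is now heavy belongs to $U$ and has more than $\Lambda/\rho$ surviving incidences. There are at most $|U|/\rho$ such nodes.

It follows that no node is heavy at the end of an epoch, which is the hypothesis for the next epoch. After the last epoch, all loads are below $1$, so no open path remains. In each iteration, an open path yields at most one piece and at most two open paths. A path of $\mathcal P$ therefore has fewer than $2^J=\rho^{O(1)}$ pieces. The congestion is at most $2J\rho^8$, and there are $O(J\log n)$ layers. The conductance bound follows from Fact~\ref{fact:decomposition}.
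\end{proof}

\subsection{Building the Overlay by Pipelining}

\thmBatch*

\begin{proof}
Apply Lemma~\ref{lem:paths} and draw the heights. Call a quantity \emph{small} if it is at most $\tau^{O(1)}2^{O(\log^{2/3}n\,(\log\log n)^{1/3})}$.

A \emph{stage} is a pair $(x,j)$, where $x$ is the index of a path aggregation and $1\le j<h^*$. There are $O(\tau\log^3n)$ stages, and we process them in lexicographic order. In stage $(x,j)$, we apply Lemma~\ref{lem:cover} to the level-$j$ blocks of aggregation $x$ in all $k$ instances. The blocks of one instance are node-disjoint, so the hypothesis of the lemma holds.

For every iteration of every stage, a node permanently stores a \emph{table}. It records whether the node is heavy, which sets $X_a$ contain it, and the names of its clusters. It also records the new highways through the node, and which of them are edges of its clusters. The total size of these tables and the total congestion are small. The pieces are not stored. An instance recomputes its own pieces from the tables whenever it is executed.

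\paragraph{Replaying an iteration.}
Consider one instance, and suppose that it can perform scans at level $j$ of aggregation $x$. Suppose also that each node knows whether it lies on an open path of this instance. The open paths are the maximal runs of such nodes within a block. A scan can be confined to these runs, by letting every other node contribute a value that cuts off the product.

One scan counts the heavy nodes of each open path, so that its nodes learn its class $a$. A second scan tells each node the farthest member of $X_a$ on each side of it, together with that member's cluster name and its distance in edges. Each node now knows whether it lies in the core, and whether the core becomes a piece. The ends of a piece learn each other's identifiers and the layer of the piece. Thus, given its tables, a whole stage can be replayed by $O(J)$ scans.

\paragraph{Performing an exchange.}
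After an instance has replayed stage $(x,j)$, it can perform exchanges at level $j$. A message moves along its block by alternately crossing a piece and crossing the edge of $G$ that leads to the next piece. A piece with distinct ends is crossed by expander routing in its cluster (Fact~\ref{fact:routing}), one word at a time. Different layers use different highways, so all layers work in parallel. The pieces of one instance are node-disjoint, so each node is the source and the destination of at most one message at a time.

Every block has $\rho^{O(1)}$ pieces, so an exchange takes a small number of overlay rounds. It uses only the highways of its own stage and the edges of $G$, and it does not invoke exchanges at lower levels. The costs of different stages therefore add up rather than multiply.

Suppose now that the tables have been built up to some iteration of some stage. By Lemma~\ref{lem:scan} and the two preceding paragraphs, there is an overlay algorithm that executes any instance from its beginning up to that iteration. It has a small number of rounds, and it uses $O(m_v)$ words plus a small number. Here a node simulates the routing algorithm by storing all messages that it receives over its highways.

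\paragraph{Building the next tables.}
We apply Theorem~\ref{thm:pipeline} to the whole batch three times. Each run starts by executing the instances up to the current iteration. The nodes consume the outputs of a run as they are emitted. Anything that they store takes effect only after the run ends.
\begin{enumerate}
\item In the first run, a node outputs whether it lies on an open path. The sum of its outputs is its load. It then decides whether it is heavy and samples its membership in the sets $X_a$.
\item In the second run, the instances also compute their cores. For each core with distinct ends, the end with the smaller identifier outputs the number of the instance. When this output is emitted, the node tosses a fresh coin and keeps the number with probability $\pi$. Every output is emitted exactly once, so the cores are sampled independently. W.h.p.\ a node keeps at most $2\rho^8$ numbers.
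\item In the third run, one further scan informs the nodes of each sampled core. They output and store its class, its ends, its length, their positions, and their neighbors on it. The highway is named by its stage, its iteration, its instance, and its smaller end.
\end{enumerate}
The graphs $S_a$ are now part of the overlay, where parallel highways are represented by the one with the smallest name. We decompose them by Fact~\ref{fact:decomposition}. We name each cluster by flooding its smallest identifier, which takes $\rho^{O(1)}$ overlay rounds because of the conductance bound. These steps form an overlay algorithm with a small number of rounds and small memory. We run it by Theorem~\ref{thm:pipeline} as a batch of one instance. This completes the tables of the iteration.

\paragraph{Analysis.}
After the last stage, one more run executes all instances to the end and emits their outputs. The number of runs, the congestion, the number of overlay rounds in a run, and the memory beyond $O(m_v)$ are all small. Let $\Gamma$ bound all four. By Theorem~\ref{thm:pipeline}, the total number of rounds is at most
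\[
\Gamma^2\cdot(k+\sqrt{nk}+D)\cdot2^{O(\sqrt{\log n\log\Gamma})}.
\]
Since $\log\Gamma=O(\log n)$, the last factor absorbs $\Gamma^2$. A union bound over the stages completes the proof.
\end{proof}

\subsection{Applications and Optimality}
\label{subsec:applications}

\corApps*

\begin{proof}
For the first item, Bor\r{u}vka's algorithm is an aggregation algorithm with $\tau=O(\log n)$, $B=O(1)$ and $m_v=O(\deg(v))$.

For the second item, we use~\cite[Theorem~1.2]{ZGYHS22}. It computes $(1+\eps)$-approximate single-source shortest paths in undirected graphs with weights in $[1,n^{O(1)}]$, w.h.p., in $\eps^{-2}n^{o(1)}$ Minor-Aggregation rounds. There are only $2^{n^{O(1)}}$ possible inputs. By Newman's argument~\cite{New91}, its random bits can therefore be replaced by a shared seed of $O(\log n)$ bits, which adds an arbitrarily small inverse polynomial to the error. This step uses unrestricted local computation. The state of a node is then determined by its input, the seed, and the $\deg(v)\cdot n^{o(1)}$ words that it has received. Apply Theorem~\ref{thm:batch} and take a union bound over the instances.

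For the third item, let $W$ be the largest weight. Create one instance for every node $s$ and every bit position $t$ of the identifiers, so that $k=O(n\log n)$. The source is $s$. Each edge from $s$ to a neighbor whose bit $t$ is $1$ gets weight $3nW$. Each such neighbor $u$ proposes its estimate plus the original weight of $su$. A proposal below $3nW$ comes from a path that avoids the edge $su$, so it is at least the weight of some cycle. Conversely, let $s$ lie on a minimum-weight cycle. Its two neighbors on the cycle differ in some bit $t$, and the instance $(s,t)$ yields a proposal within a factor $1+\eps$ of the optimum. Each node keeps its smallest proposal, and the minimum is then found by flooding.
\end{proof}

\paragraph{The round bound of Theorem~\ref{thm:batch} is almost optimal.}
On a path, a batch of single aggregations can carry $k$ words from one end to the other, which requires $\Omega(k+D)$ rounds. For $k\le n$, take the network of Das Sarma et al.~\cite{DHK12} in which two terminals are joined by $\Theta(\sqrt{n/k})$ paths of length $\Theta(\sqrt{nk})$. Its diameter is $O(\log n)$. If $T$ is less than half the length of these paths, their simulation theorem turns a $T$-round algorithm into a two-party protocol with $O(T\log^2n)$ bits. An aggregation along the paths, preceded and followed by a \congest round, carries one bit per path between the terminals. A batch of $k$ such instances thus solves set disjointness on $\Theta(\sqrt{nk})$ bits. Hence $T=\Omega(\sqrt{nk}/\log^2n)$, regardless of memory.

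\section{Discussion and future work}
\label{sec:discussion}

Our results do not cover exact weighted APSP or directed graphs. Theorem~\ref{thm:pipeline} applies to these problems, but we do not know overlays of low congestion on which they can be solved in $n^{o(1)}$ rounds. Whether exact APSP admits $n^{1+o(1)}$ rounds with $n^{o(1)}$ words per edge remains open.

The subpolynomial factors in our bounds are large, and we make no claim about practical performance. It would be interesting to reduce them to polylogarithmic factors, or to prove that this is impossible. Our memory bounds also exceed $O(\Delta)$ when $\Delta$ is very small. In particular, we do not know how quickly approximate APSP can be solved with $O(1)$ words on graphs of constant degree.

Finally, recomputation relies on the ability to read an input again. It does not apply to data that a switch sees only once, such as passing traffic.

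\appendix

\section{Expander decomposition and routing}
\label{app:expanders}

The volume of a set of nodes is the sum of their degrees. The conductance of a graph is the minimum, over all nontrivial cuts, of the number of edges in the cut divided by the smaller volume of its two sides. A simple graph with at most $n$ nodes and conductance $\phi$ has diameter $O(\phi^{-1}\log n)$. We use two theorems of Chang and Saranurak. Both are deterministic \congest algorithms, and we apply them to graphs with at most $n$ nodes.

\begin{fact}[{\cite[Theorem~1.1]{CS20}}]
\label{fact:decomposition}
For $0<\eta<1$, one can remove at most an $\eta$ fraction of the edges of a graph so that every remaining component with more than one node has conductance at least $\poly(\eta)\cdot2^{-O(\sqrt{\log n\log\log n})}$. This takes $\poly(1/\eta)\cdot2^{O(\sqrt{\log n\log\log n})}$ rounds.
\end{fact}

\begin{fact}[{\cite[Theorem~1.2]{CS20}}]
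\label{fact:routing}
Suppose that a graph has conductance at least $\phi$, and that every node $v$ is the source and the destination of $O(\deg(v))$ messages of $O(\log n)$ bits, addressed by identifier. Then all messages can be delivered in $\poly(1/\phi)\cdot2^{O(\log^{2/3}n\,(\log\log n)^{1/3})}$ rounds.
\end{fact}

We do not need low-memory versions of these algorithms. A node of degree $c$ can execute any deterministic $T$-round algorithm in $O(cT)$ words, by storing the messages that it receives. In our use, both $c$ and $T$ are $2^{O(\log^{2/3}n\,(\log\log n)^{1/3})}$.

\section{Tools for Aggregation Algorithms}
\label{app:reductions}

\lemPaths*

\begin{proof}
Suppose first that $F$ is a forest. We repeatedly remove its pendant paths, as in~\cite{Kar00}. In each phase, the remaining nodes of degree at most $2$ in the remaining forest induce node-disjoint paths. By one path aggregation, each such path learns the sum of its values and the number of forest edges that join it to other remaining nodes. If this number is $0$, the path knows the total of its tree and is removed. If it is $1$, the path sends its sum over that edge and is removed, and the receiver adds the sum to its own value. If it is $2$, the path stays.

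A node that remains after a phase and now has degree at most $1$ had degree at least $3$ before. It therefore lost at least two pendant paths, each of which contained a leaf. So the number of nodes of degree at most $1$ at least halves in every phase, and $O(\log n)$ phases remove all nodes. We then go through the phases in reverse order. A path that sent its sum to a node receives the total from that node, and spreads it by a path aggregation.

For general $F$, compute a spanning forest of $(V,F)$ by Bor\r{u}vka's algorithm, comparing edges by the identifiers of their endpoints. Each of its $O(\log n)$ phases uses two aggregations on the current forest, one to label the trees and one to select their smallest outgoing edges. Then aggregate on the spanning forest.

In total, one aggregation is replaced by $O(\log^2n)$ path aggregations and $O(B\log^2n)$ \congest rounds. A node stores $O(B)$ words per incident edge, which is $O(m_v)$.
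\end{proof}

\lemScan*

\begin{proof}
The \emph{children} of a block are the $O(\log n)$ blocks of the next lower level that it contains. They form a row in which consecutive children are joined by an edge of $G$. A value can be passed along this row, and updated at every child, by $O(\log n)$ exchanges at the level of the children and $O(B\log n)$ \congest rounds. We regard a single node as a block with two coinciding ends.

We first go up through the levels $1,\dots,j$. The invariant is that each end of a block knows the product of the block, read starting from that end. To establish it for a block, pass a running product along the row of its children in each of the two directions. In the process, each end of each child learns and stores the product of the part of its parent that lies beyond that end.

We then go down. The invariant is now that each end of a block knows the product of the part of the enclosing level-$j$ block that lies beyond that end. At level $j$ these products are empty. A block passes its two products along the row of its children. Each end of a child combines the product for its side with the value that it stored on the way up. At level $0$, this is the result of the scan.

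There are $O(\log n)$ levels, and a node stores $O(B)$ words for each of them.
\end{proof}

\end{document}
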